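# THE LIMITS OF TUNING AND RESTARTING A PROJECTION-TYPE METHOD FOR VARIOUS WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the projection-type method of Jiang and Chen for planar Weber problems can gain from the best constant step parameter, combined with variable slack factors in $[0,2]$, averaging and restarts. The parameter may depend on the problem and on the required relative error $\varepsilon$, but not on the initial point. We assume that the initial cost is at most twice the optimal cost, and that the largest weight is at most a fixed multiple $\rho\ge2$ of the mean weight. Under the $l_p$-norm the worst-case number of steps is then $\Theta(\varepsilon^{-\theta})$, where $\theta=(p+1)/(2p)$ for $1\le p\le2$, $\theta=3/4$ for $2\le p<\infty$, and $\theta=1$ for $p=\infty$. The lower bound needs five customers and no constraint. The upper bound holds for any number of customers and any closed convex constraint, with no error-bound assumption. For the Euclidean norm we also show that the original method, with a constant slack factor bounded away from $2$, can need $\Omega(\varepsilon^{-4/5})$ steps before its iterates remain accurate, whatever the step parameter.

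*Mathematics subject classification:* 90B85, 90C25, 65K15.

*Key words:* Weber problem, Projection-type method, Slack technique, Iteration complexity, Lower bound.

## 1. Introduction

Given customers $a_1,\dots,a_n\in R^2$, weights $w_j>0$ and a nonempty closed convex set $X\subset R^2$, the constrained Weber problem under the $l_p$-norm is

$$C^*=\min_{x\in X}C(x),\qquad C(x)=\sum_{j=1}^n w_j\|x-a_j\|_p. \tag{1.1}$$

We assume $C^*>0$ and call $x\in X$ an *$\varepsilon$-solution* if $C(x)\le(1+\varepsilon)C^*$. The *weight ratio* of the problem is the largest weight divided by the mean weight.

Jiang and Chen [12] solved (1.1) for $p=1,2,\infty$ through a linear variational inequality. Their projection-type method converges from every initial point, and it remains well defined when an iterate meets a customer. They proved no rate, but their experiments show that a slack factor of $1.6$ saves about a third of the iterations.

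The method has a second, hidden parameter. It is not invariant under a change of the unit of length, and choosing the unit amounts to choosing a step parameter $\beta>0$. One may also vary the slack factor, average the iterates, or restart. General theory gives an $\varepsilon$-solution in $O(1/\varepsilon)$ steps after averaging. It does not say whether these devices improve that order uniformly when $\beta$ is fitted to each problem.

We answer this question for every $l_p$-norm. Let $1/p+1/q=1$ and put

$$s=\begin{cases}\max\{2,q\},&1<p<\infty,\\ \infty,&p=1,\infty,\end{cases}\qquad\theta=1-\frac1{2s}. \tag{1.2}$$

We consider initial points of cost at most $2C^*$, and $\beta$ is constant during a run.

1. For problems of bounded weight ratio, a suitable $\beta$ and five restarts give an $\varepsilon$-solution in $O(\varepsilon^{-\theta})$ steps from every such initial point (Theorem 1). The constant does not depend on $n$, $X$ or the positions of the customers.
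2. This order is optimal. For each small $\varepsilon$ there is a problem with five customers on which every $\beta$ needs $\Omega(\varepsilon^{-\theta})$ steps from one of two initial points, under any slack factors in $[0,2]$, averaging and restarts (Theorem 2).
3. For $p=2$ and a constant slack factor bounded away from $2$, the iterates of the original method can still be inaccurate after $\Omega(\varepsilon^{-4/5})$ steps. For each small $\varepsilon$, one problem and one initial point serve for all $\beta$ (Theorem 3).

Thus the three norms of [12] behave differently. The best order is $\varepsilon^{-3/4}$ under $l_2$, while $1/\varepsilon$ cannot be improved under $l_1$ and $l_\infty$.

The exponent comes from two competing delays. Crossing a valley of slope $\varepsilon$ takes about $\beta/\varepsilon$ steps. Two customers at distance $\varepsilon$ have multipliers that separate at speed about $\beta\varepsilon$. However, a long valley confines the multipliers to a cap of the dual ball of width about $\varepsilon^{1/s}$, so the second delay is only $\varepsilon^{1/s}/(\beta\varepsilon)$. Balancing the two gives (1.2).

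Section 2 recalls the method and earlier work, and Section 3 collects some standard facts. The restarted method is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The Projection-type Method and Some Existing Results

### 2.1 The method and its variants

We write $|\cdot|$ for the Euclidean norm of $R^2$, and $P_\Omega$ for the Euclidean projection onto $\Omega$. For $v,v'\in(R^2)^n$ put

$$\langle v,v'\rangle=\frac1n\sum_jv_j^Tv_j',\qquad\|v\|^2=\langle v,v\rangle,\qquad Ev=\frac1n\sum_jv_j.$$

Let $Ax=(x,\dots,x)$, $b=(a_1,\dots,a_n)$ and $Z=\{z:\|z_j\|_q\le w_j\text{ for all }j\}$. Then $\|Ax\|=|x|$ and

$$C(x)/n=\max_{z\in Z}L(x,z),\qquad L(x,z)=\langle z,Ax-b\rangle.$$

A *step* with parameter $\beta>0$ maps $u=(x,z)$ to $\tilde u=(\tilde x,\tilde z)$, where

$$\tilde z=P_Z[z+\beta(Ax-b)],\qquad\tilde x=P_X[x-\beta^{-1}E(2\tilde z-z)]. \tag{2.1}$$

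Projections are taken to be exact. The method of [12] uses $\beta=1$, reports $\tilde x^k$, and continues from

$$u^{k+1}=u^k+\alpha(\tilde u^k-u^k),\qquad0<\alpha<2. \tag{2.2}$$

A general $\beta$ gives the same method applied after all lengths have been multiplied by $\beta$.

**Definition 1.** A *generalized slack scheme* uses a fixed $\beta$ and chooses

$$u^{k+1}\in\operatorname{conv}\{u^0,\ 2\tilde u^0-u^0,\ \dots,\ 2\tilde u^k-u^k\}. \tag{2.3}$$

After $K$ steps it may output any point of $\operatorname{conv}\{x^0,\tilde x^0,\dots,\tilde x^{K-1}\}$. All coefficients may be chosen with full knowledge of the problem.

These are mean value iterations in the sense of Mann [15]. The hull in (2.3) contains $u^i$ and $\tilde u^i$ for all $i\le k$. Hence the definition covers variable slack factors in $[0,2]$, restarts from averages, and Halpern's anchoring.

**Definition 2.** An initial point $u^0\in X\times Z$ is *admissible* if $C(x^0)\le2C^*$.

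For $p=2$, the projection of the weighted centroid onto $X$ is always a possible choice of $x^0$.

### 2.2 Known complexity bounds

Iteration (2.1)–(2.2) is a relaxed Douglas–Rachford method [7, 14], and also a case of the primal-dual iteration of [2] at its critical step size. A related method for constrained Weber problems appears in [11]. For general convex problems, averaged iterates have error $O(1/k)$ [2, 10], while the last iterate has a bound of order $k^{-1/2}$ [6].

Lower bounds for such splittings are given in [3, 6], with the hard problem constructed for a given step parameter. The linear rates of [8] are tight over a range of parameters, but require smoothness and strong convexity. Kang and Yang [13] explain long plateaus by comparing a problem with a nearby degenerate one. Our Lemma 4 uses the same principle.

Faster rates are known under growth conditions or in terms of condition measures. Restarting from averages is analyzed in [1] under sharpness and in [17] through the geometry of level sets, and varying penalties are treated in [18]. We borrow the idea of restarting from this literature. The closest upper bound for Weber problems is due to Wei, Yu, Ling and Neely [16]. Their smoothing method solves the distributed Euclidean problem in $O(\varepsilon^{-4/5}\log(1/\varepsilon))$ iterations, with an error-bound constant that depends on the instance. Theorem 1 involves no such constant. We know of no earlier determination of the complexity of (2.1) on Weber problems under optimal tuning.

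Our lower bounds concern this family of methods only. Interior point methods solve the unconstrained Euclidean problem with polylogarithmic dependence on $1/\varepsilon$ [5].

## 3. Preliminaries

We write $F\lesssim G$ if $F$ is at most a constant times $G$, and $c$ denotes a positive constant that may change from line to line. Constants depend only on $p$, on the bound $\rho$ for the weight ratio and, in Subsection 6.3, on a bound $\alpha_0$ for the slack factor.

To $u=(x,z)$ we attach $v=z+\beta Ax$, as is done in [12] for $\beta=1$. The next two propositions are standard, and we prove them in our notation.

**Proposition 1.** *The point $\tilde u$ depends only on $v$. The maps $v\mapsto\beta\tilde x$ and $T:v\mapsto2\tilde v-v$ are nonexpansive.*

*Proof.* We have $\tilde z=P_Z(v-\beta b)$. Put $g=2\tilde z-v=(2P_Z-I)(v-\beta b)-\beta b$. Then $\tilde x=P_X(-Eg/\beta)$, so $\beta A\tilde x=P_{\beta AX}(-g)$ and $Tv=(2P_{\beta AX}-I)(-g)$. Projections onto closed convex sets and the corresponding reflections are nonexpansive. □

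**Proposition 2.** *For $x\in X$, $z\in Z$ and $v=z+\beta Ax$,*

$$2\beta[L(\tilde x^k,z)-L(x,\tilde z^k)]\le\|v^k-v\|^2-\|\tilde v^k-v\|^2. \tag{3.1}$$

*Proof.* The variational inequalities of the two projections read

$$\langle\tilde z^k-z,\,v^k-\tilde v^k\rangle\ge\beta[L(\tilde x^k,z)-L(\tilde x^k,\tilde z^k)],$$

$$\langle\beta A(\tilde x^k-x),\,v^k-\tilde v^k\rangle\ge\beta[L(\tilde x^k,\tilde z^k)-L(x,\tilde z^k)].$$

Add them, and use $2\langle\tilde v^k-v,v^k-\tilde v^k\rangle\le\|v^k-v\|^2-\|\tilde v^k-v\|^2$. □

**Proposition 3.** [4, 9] *Let $1<q<\infty$ and $s=\max\{2,q\}$. There is $c>0$ such that $\|g+g'\|_q\le2-c|g-g'|^s$ for all $g,g'\in R^2$ with $\|g\|_q,\|g'\|_q\le1$.*

## 4. A Restarted Projection-type Method

The following generalized slack scheme takes $6N$ steps.

**The restarted method.**

**Step 0.** Choose $\beta>0$, an integer $N\ge1$ and an admissible point $u_0$. Set $i=0$.

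**Step 1.** Starting from $u^0=u_i$, compute $u^{k+1}=\tilde u^k$ by (2.1) for $k=0,\dots,N-1$.

**Step 2.** Set

$$u_{i+1}=\frac{2}{N(N+1)}\sum_{k=0}^{N-1}(N-k)u^k. \tag{4.1}$$

If $i=5$, output the $x$-part of $u_6$. Otherwise increase $i$ by one and return to Step 1.

**Remark 1.** The average (4.1) starts at $k=0$, which cancels a primal boundary term in the analysis. Its decreasing weights replace the last multiplier by an average of multipliers, which we can control.

## 5. Complexity Analysis

Multiplying all lengths by a constant and dividing $\beta$ by it only rescales the iterates. So does multiplying the weights, $z$ and $\beta$ by a common constant. We may therefore assume

$$\sum_jw_j=n,\qquad C^*=n,\qquad w_j\le\rho.$$

Put $f(x)=C(x)/n-1$. Fix a minimizer $x^*$. The optimality conditions give $z^*\in Z$ with

$$L(x^*,z)\le1\le L(x,z^*)\qquad(x\in X,\ z\in Z). \tag{5.1}$$

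For $0<\varepsilon\le1$ define

$$\ell=\max\big\{\varepsilon,\ \max\{|x-x^*|:x\in X,\ f(x)\le\varepsilon\}\big\}.$$

The triangle inequality gives $\|x-x^*\|_p\le2+f(x)$, so $\ell\lesssim1$. Together with the convexity of $f$ on the segment from $x^*$ to $x$, it also gives

$$|x-x^*|\lesssim\min\{1+f(x),\ \ell(1+f(x)/\varepsilon)\}\qquad(x\in X). \tag{5.2}$$

A small $\ell$ thus controls the location. The first lemma shows that a large $\ell$ controls the multipliers.

**Lemma 1.** *Let $1<p<\infty$, $x'\in X$ and $f(x')\le\varepsilon$. Then for all $z\in Z$,*

$$|x'-x^*|\,\|z-z^*\|^s\lesssim2\varepsilon+[1-L(x^*,z)]+[1-L(x',z)]. \tag{5.3}$$

*Proof.* Apply Proposition 3 to $z_j/w_j$ and $z_j^*/w_j$. For every $y\in R^2$ we get

$$2w_j\|y\|_p-(z_j+z_j^*)^Ty\ge c\rho^{1-s}\|y\|_p\,|z_j-z_j^*|^s.$$

Add these inequalities for $y=x^*-a_j$ and $y=x'-a_j$, and average over $j$. By (5.1), the resulting left side is at most the right side of (5.3). On the other side, use $\|x^*-a_j\|_p+\|x'-a_j\|_p\ge\|x'-x^*\|_p$ and $\frac1n\sum_j|z_j-z_j^*|^s\ge\|z-z^*\|^s$. The latter holds because $s\ge2$. □

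With the convention $1/\infty=0$, put

$$\kappa_z=(\ell/\varepsilon)^{1/s},\qquad\kappa_x=\ell^{-1/s},\qquad\beta=\sqrt{\kappa_x/\kappa_z}, \tag{5.4}$$

and let $N\ge\varepsilon^{-\theta}$. Then

$$\kappa_z\ge1,\qquad\kappa_x\gtrsim1,\qquad\kappa_x\kappa_z=\varepsilon^{-1/s}\le N,\qquad\frac1{\beta N}\le\kappa_z\varepsilon. \tag{5.5}$$

We measure the restart point $u_i=(x,z)$ by

$$U_i=\kappa_z\|z-z^*\|,\qquad Y_i=\kappa_x|x-x^*|^2,\qquad\Phi_i=f(x)/\varepsilon.$$

Since $Z$ is bounded, $U_i\lesssim\kappa_z$ for all $i$.

**Lemma 2.** *The restart points satisfy*

$$U_{i+1}\lesssim1+\sqrt{Y_i}+U_i/\sqrt{\kappa_z}, \tag{5.6}$$

$$\Phi_{i+1}\lesssim1+Y_i+U_i+\Phi_i/N. \tag{5.7}$$

*Proof.* Let $u^0=u_i,u^1,\dots,u^N$ be the points of Step 1. Put

$$R=\|v^0-v^*\|,\qquad G=1+Y_i+U_i^2/\kappa_z,\qquad\bar z^m=\frac1m\sum_{k=1}^mz^k.$$

Since $\kappa_z\beta^2=\kappa_x$ and $\kappa_x\ell^2\lesssim1$, we have $\kappa_z(R+\beta\ell)^2\lesssim G$. We claim that

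$$\kappa_z\|\bar z^m-z^*\|\lesssim(N/m)\sqrt G\qquad(1\le m\le N). \tag{5.8}$$

This is immediate if $\kappa_z=1$. Otherwise $1<p<\infty$ and $\ell>\varepsilon$, so some $x'\in X$ has $f(x')\le\varepsilon$ and $|x'-x^*|=\ell$. Sum (3.1) over $k<m$ with $z=z^*$ and $x\in\{x^*,x'\}$. By (5.1) and (5.5),

$$1-L(x,\bar z^m)\le\frac{(R+\beta\ell)^2}{2\beta m}\lesssim\frac Nm\,\varepsilon G.$$

Lemma 1 now gives $\kappa_z\|\bar z^m-z^*\|\lesssim(NG/m)^{1/s}$, which implies (5.8).

The $z$-part of (4.1) equals

$$\frac2{N(N+1)}\Big(Nz^0+\sum_{m=1}^{N-1}m\bar z^m\Big).$$

Hence $U_{i+1}\lesssim U_i/N+\sqrt G$. As $N\gtrsim\sqrt{\kappa_z}$, this proves (5.6).

Next sum (3.1) over $k<m$ with $x=x^*$ and any $z\in Z$. Expanding the squares about $v^*$ gives

$$2\beta\sum_{k=1}^m[L(x^k,z)-1]\le R^2+2\langle v^m-v^0,z-z^*\rangle.$$

The inner product equals

$$\langle z^m-z^0,z-z^*\rangle+\beta[L(x^m,z)-L(x^0,z)]+\beta[L(x^0,z^*)-L(x^m,z^*)].$$

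The last bracket is at most $f(x^0)$. Moving the other bracket to the left shifts the sum, so that

$$2\beta\sum_{k=0}^{m-1}[L(x^k,z)-1]\le R^2+2\langle z^m-z^0,z-z^*\rangle+2\beta f(x^0).$$

Average over $m=1,\dots,N$. If $\hat x$ is the $x$-part of $u_{i+1}$, we obtain

$$\beta(N+1)[L(\hat x,z)-1]\le R^2+2\langle\bar z^N-z^0,z-z^*\rangle+2\beta f(x^0).$$

Maximize over $z\in Z$ and use (5.5) and (5.8). The result is $\Phi_{i+1}\lesssim G+U_i+\Phi_i/N$. Since $U_i^2/\kappa_z\lesssim U_i$, (5.7) follows. □

**Theorem 1.** *Let $1\le p\le\infty$ and $\rho\ge1$. There is $M=M(p,\rho)$ with the following property. For every problem (1.1) of weight ratio at most $\rho$ and every $\varepsilon\in(0,1]$, there is $\beta>0$ such that the restarted method outputs an $\varepsilon$-solution for every admissible initial point and every $N\ge M\varepsilon^{-\theta}$.*

*Proof.* Take $\beta$ from (5.4) and $N\ge\varepsilon^{-\theta}$. It suffices to prove $\Phi_6\lesssim1$, because we may then replace $\varepsilon$ by a small constant multiple of it.

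Admissibility gives $Y_0\lesssim\kappa_x$ and $\Phi_0/N\le\varepsilon^{-1/(2s)}\le\kappa_x\kappa_z$. By (5.7), (5.2) and induction, $\Phi_i\lesssim\kappa_x\kappa_z$ and $Y_i\lesssim\kappa_x$ for $1\le i\le6$. In particular $\Phi_i/N\lesssim1$, so

$$\Phi_{i+1}\lesssim1+Y_i+U_i\qquad(1\le i\le5). \tag{5.9}$$

By (5.6), $U_1\lesssim\sqrt{\kappa_x}+\sqrt{\kappa_z}$, and then $U_2,U_3,U_4\lesssim\sqrt{\kappa_x}$. Hence $\Phi_3,\Phi_4,\Phi_5\lesssim\kappa_x$ by (5.9). The second bound in (5.2) gives

$$Y_3,Y_4,Y_5\lesssim\kappa_x^3\ell^2=\ell^{2-3/s}\lesssim1.$$

Using (5.6) again and $U_3\lesssim\kappa_z$, we find $U_4\lesssim\sqrt{\kappa_z}$ and then $U_5\lesssim1$. Finally (5.9) yields $\Phi_6\lesssim1$. □

**Remark 2.** The proof tolerates an error of a constant factor in $\beta$. The value $C(x^0)$ determines $C^*$ within a factor $2$, and $\varepsilon\le\ell\lesssim1$. It is therefore enough to try $O(\log(2/\varepsilon))$ geometrically spaced values of $\beta$ and keep the best output. This takes $O(\varepsilon^{-\theta}\log(2/\varepsilon))$ steps with no knowledge of $\ell$. For $p=2$ the proof also works in $R^d$, with constants independent of $d$.

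## 6. Lower Bounds

### 6.1 A problem with five customers

The step (2.1) commutes with rotations. If $p>2$, rotate the coordinates by $\pi/4$. Write points as $(t,h)$ and let $e=(1,0)$. Divide the norm by its value at $e$ and absorb this factor in the weights, which changes neither $C$ nor $Z$. Call the new norm $\nu$ and its dual unit ball $B$.

The norm $\nu$ is even in each variable, and $\nu(1,0)=\nu(0,1)=1$. Hence $\nu(t,h)\ge|t|$ and $P_{wB}(te)=[t]_we$, where $[t]_w$ is the point of $[-w,w]$ nearest to $t$. For $p=1,\infty$ we have $\nu(t,h)=|t|+|h|$ and $B=[-1,1]^2$. For $1<p<\infty$, differentiability gives $\nu(1,h)=1+o(h)$, and

$$(1-\lambda,h)\in B\qquad\text{if }0<\lambda\le1/2\text{ and }|h|\le c\lambda^{1/s}. \tag{6.1}$$

For $p\le2$, (6.1) follows from $(1-\lambda)^q+\lambda\le1$. For $p>2$ it holds because the dual norm is even in $h$ and is $C^2$ near $e$.

Let $\varepsilon$ be small, $\delta=20\varepsilon$ and $0<\lambda\le\delta/2$. The problem $W(\delta,\lambda)$ has $X=R^2$ and the following data.

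| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_j$ | $(0,h_1)$ | $(0,h_2)$ | $(2-\delta,h_3)$ | $(2+\delta,h_4)$ | $(3/4,h_5)$ |
| $w_j$ | $1$ | $1$ | $1-\delta$ | $1-\delta$ | $2(\delta-\lambda)$ |

Here

$$(h_1,\dots,h_5)=\begin{cases}(\delta,-\delta,0,0,0),&1<p<\infty,\\(\delta,-3\delta,\delta,\delta,0),&p=1,\infty.\end{cases}$$

Note that $w_5\ge\delta$ and $w_3+w_4+w_5=2(1-\lambda)$. The weight ratio is at most $2$. The numbers $C^*$, $C(0)$ and $C(e)$ all equal $4+O(\delta)$, so every point of $\{0,e\}\times Z$ is admissible.

**Lemma 3.** *For small $\varepsilon$, none of the following is an $\varepsilon$-solution of $W(\delta,\lambda)$:*

*(a) a point $(t,h)$ with $t\ge7/8$;*

*(b) the origin, if $1<p<\infty$;*

*(c) a point $te$ with $t\le\delta$, if $p=2$;*

*(d) any point $te$, if $p=1,\infty$.*

*Proof.* Since $\varepsilon C^*=\delta/5+o(\delta)$, it suffices to show $C(x)-C^*\ge\delta/4-o(\delta)$ in each case.

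Let $1<p<\infty$ and $C_0=4(1-\delta)+3w_5/4$. For $t\le3/4$,

$$C(te)=C_0+2\lambda t+2(\nu(t,\delta)-t).$$

Taking $t=\sqrt\delta$ gives $C^*\le C_0+o(\delta)$, while $C(0)=C_0+2\delta$. This proves (b). For $p=2$ the expression decreases on $t\le\delta$, and at $t=\delta$ it exceeds $C_0+2(\sqrt2-1)\delta$. This proves (c). Finally $\nu(t,h)\ge|t|$ gives

$$C(t,h)\ge C_0+2\lambda t+2w_5(t-3/4),$$

and (a) follows.

Let $p=1,\infty$. Replacing $t\ge7/8$ by $3/4$ lowers the cost by at least $(2\delta+w_5)/8\ge3\delta/8$. Replacing $h=0$ by $h=\delta$ lowers it by $\delta(2-2\delta-w_5)\ge\delta$. This proves (a) and (d). □

For $g\in R$, let $u(g)$ be the point with $x=e$ and $z=(ge,ge,-ge,-ge,0)$, and let $v(g)$ be attached to it. In particular $u(0)=(e,0)$ has zero multipliers.

**Lemma 4.** *With $\tilde g=[g+\beta]_1$,*

$$\|Tv(g)-v(2\tilde g-g)\|\lesssim\delta(1+\beta). \tag{6.2}$$

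*Every generalized slack scheme started at $u(0)$ satisfies*

$$|\tilde x^k-e|\lesssim(k+1)(\delta/\beta+\delta). \tag{6.3}$$

*Proof.* Put $\gamma=\delta(1+\beta)$ and apply a step to $u(g)$. Projections are nonexpansive and $P_{wB}(te)=[t]_we$. Hence $\tilde z_1,\tilde z_2=\tilde ge+O(\gamma)$ and $\tilde z_3,\tilde z_4=-\tilde ge+O(\gamma)$. Also $\tilde z_5=O(\delta)$. It follows that $\beta|\tilde x-e|\lesssim\gamma$, and (6.2) holds.

Let $S$ be the line $\{v(g):g\in R\}$. By (6.2) and Proposition 1,

$$\operatorname{dist}(Tv,S)\le\operatorname{dist}(v,S)+O(\gamma).$$

The distance to $S$ is convex, so (2.3) gives $\operatorname{dist}(v^k,S)\lesssim k\gamma$ by induction. Since $v\mapsto\beta\tilde x$ is nonexpansive, $\beta|\tilde x^k-e|\lesssim(k+1)\gamma$. □

### 6.2 Generalized slack schemes

**Theorem 2.** *Let $1\le p\le\infty$. There is $c>0$ such that, for all small $\varepsilon$, the problem $W(\delta,\delta/2)$ has two admissible initial points with the following property. For every $\beta>0$, from one of these points no generalized slack scheme outputs an $\varepsilon$-solution within $c\varepsilon^{-\theta}$ steps. For $p=1,\infty$ the single point $(e,0)$ serves for all $\beta$.*

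*Proof.* If $\beta\ge\delta^{1/(2s)}$, start at $u(0)$. Then $\delta/\beta+\delta\le2\delta^\theta$. By (6.3), $x^0$ and all $\tilde x^k$ with $k\le c\delta^{-\theta}$ lie in the half-plane $t\ge7/8$. So does their convex hull, and Lemma 3(a) applies.

Now let $\beta<\delta^{1/(2s)}$ and $1<p<\infty$. With $\lambda=\delta/2$, let $u[r]$ be the point

$$x=0,\qquad z=\big((1-\lambda,-r),\ (1-\lambda,r),\ -w_3e,\ -w_4e,\ -w_5e\big).$$

Its multipliers sum to zero. Suppose $r\ge0$ and $r+\beta\delta\le c\lambda^{1/s}$. By (6.1), the first two projections in (2.1) are inactive, while the last three multipliers do not move. Thus a step maps $u[r]$ to $u[r+\beta\delta]$.

Start at $u[0]$. By induction, $u^k=u[r_k]$ with $0\le r_k\le2k\beta\delta$, and $\tilde x^k=0$, as long as $(2k+1)\beta\delta\le c\lambda^{1/s}$. This holds for $\Omega(\delta^{-\theta})$ steps, and Lemma 3(b) applies.

Finally let $\beta<1$ and $p=1,\infty$, and start at $u(0)$. A step now acts on the two coordinates separately. Suppose that $x$ has second coordinate $0$ and each $z_j$ has second coordinate $-rh_j$, where $r\ge0$ and $3\delta(r+\beta)\le1/2$. Since $\sum_jh_j=0$, the point $\tilde u$ has the same form with $r+\beta$ in place of $r$. As before, $\tilde x^k$ lies on the $t$-axis while $3\delta\beta(2k+1)\le1/2$. This holds for $\Omega(1/\delta)$ steps, and Lemma 3(d) applies. □

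Theorems 1 and 2 match for every $p$ and every $\rho\ge2$. In both, $\beta$ is chosen after the problem and $\varepsilon$, and before the initial point.

### 6.3 The original method under the Euclidean norm

Let $p=2$ and fix $\alpha_0\in(0,2)$. We run (2.1)–(2.2) with $0<\alpha\le\alpha_0$ from $u(0)$ on $W(\delta,\lambda)$, where now

$$\lambda=\delta^{6/5}.$$

The valley has a nearly flat part between $a_5$ and the pair $a_1,a_2$. We show that, for small $\beta$, the location crosses this part and reaches the inaccurate region near that pair at a late time.

Put $c_0=1-\alpha_0/2$, so that $\min\{\alpha,2-\alpha\}\ge c_0\alpha$. In Lemmas 5–7 we assume that $\delta$ is small and

$$\beta\delta<\eta\lambda, \tag{6.4}$$

where $\eta\in(0,1)$ is a constant fixed in Lemma 6. In particular $\beta<\delta^{1/5}$.

The problem and the initial point are invariant under reflection in the $t$-axis combined with the exchange of $a_1$ and $a_2$. Therefore $\tilde x^k=t_ke$, the last three blocks of $v^k$ lie on the axis, and the first two are mirror images. Let $\xi^k,\zeta^k\in R^5$ be the first coordinates of $v^k,\tilde z^k$, and let $r_k$ be the second coordinate of $v_2^k$. Then

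$$\tilde z_2^k=\frac{(\xi_2^k,\ r_k+\beta\delta)}{1+m_k},\qquad m_k=\max\{0,\ |(\xi_2^k,r_k+\beta\delta)|-1\},$$

and consequently

$$r_{k+1}=\Big(1-\frac{\alpha m_k}{1+m_k}\Big)r_k+\frac{\alpha\beta\delta}{1+m_k}.$$

Since $|1-\alpha\omega|\le1-c_0\alpha\omega$ for $0\le\omega\le1$, we obtain

$$|r_{k+1}|\le\Big(1-\frac{c_0\alpha m_k}{1+m_k}\Big)|r_k|+\alpha\beta\delta. \tag{6.5}$$

We use the mean $E$ and the normalized inner product on $R^5$ as well. Put

$$\zeta^*=(1-\lambda,1-\lambda,-w_3,-w_4,-w_5),\qquad R_k=\|\xi^k-\zeta^*\|,$$

$$y^k=\xi^k-\zeta^k,\qquad d^k=y^k-\beta t_k\mathbf 1,\qquad H_k=\sum_{j=3}^5|\zeta_j^k-\zeta_j^*|.$$

Then $E\zeta^*=0$. From (2.1) we have $\beta t_k=E(\xi^k-2\zeta^k)$, and so

$$\xi^{k+1}=\xi^k-\alpha d^k,\qquad Ed^k=E\zeta^k,\qquad y_1^k=y_2^k=m_k\zeta_2^k. \tag{6.6}$$

Call an index $k$ *regular* if $|r_k|\le\sqrt\lambda/2$.

**Lemma 5.** *There are constants $c,\Gamma>0$, independent of $\eta$, such that every regular $k$ satisfies*

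$$R_{k+1}^2\le R_k^2-c\alpha\big(\|d^k\|^2+\lambda m_k+\beta H_k\big), \tag{6.7}$$

$$R_k\le\Gamma\big(\|d^k\|+m_k+H_k\big). \tag{6.8}$$

*Proof.* We omit the index $k$ where possible. Write $\xi-\zeta^*=d+(\zeta-\zeta^*)+\beta t\mathbf 1$. By (6.6),

$$R_{k+1}^2=R_k^2-\alpha(2-\alpha)\|d\|^2-2\alpha\langle\zeta-\zeta^*,y\rangle.$$

For $j\ge3$ we have $\zeta_j=[\xi_j-\beta a_j^Te]_{w_j}\ge\zeta_j^*$. The projection inequality and $a_j^Te\ge3/4$ give

$$(\zeta_j-\zeta_j^*)y_j\ge\tfrac34\beta|\zeta_j-\zeta_j^*|.$$

Regularity and (6.4) give $|r+\beta\delta|\le\sqrt\lambda$. If $m>0$, then $|\tilde z_2|=1$, and so $|\zeta_2|\ge\sqrt{1-\lambda}\ge1-2\lambda/3$. For either sign of $\zeta_2$ this yields

$$(\zeta_2-\zeta_2^*)y_2=m\zeta_2(\zeta_2-1+\lambda)\ge\lambda m/4.$$

This inequality is trivial if $m=0$, and the term $j=1$ is the same. Hence (6.7) holds.

For (6.8), write $\xi-\zeta^*=y+(\zeta-\zeta^*)$. We have $|y_2|\le m$ and $y_j=y_2+d_j-d_2$. Moreover $\zeta_1=\zeta_2$ and

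$$2(\zeta_2-\zeta_2^*)=5Ed-\sum_{j\ge3}(\zeta_j-\zeta_j^*).$$

These relations bound every component as required. □

Dividing (6.7) by $2R_k$ and using (6.8), we find for regular $k$ with $R_k>0$ that

$$R_k-R_{k+1}\gtrsim\alpha\min\{\lambda,\beta,R_k\}, \tag{6.9}$$

$$R_k-R_{k+1}\gtrsim\alpha\min\{\beta,R_k\}\qquad\text{if }R_k\ge2\Gamma m_k. \tag{6.10}$$

**Lemma 6.** *If $\eta$ is a sufficiently small constant, there is a first index $\tau$ with $R_\tau\le\lambda$, and $|r_\tau|\le\sqrt\lambda/4$.*

*Proof.* Suppose that every $k<J$ is regular and has $R_k>\lambda$. We show that $|r_J|\le\sqrt\lambda/4$.

Put $\mu=16\beta\delta/(c_0\sqrt\lambda)$, which is at most $1$ for small $\delta$. By (6.5), $|r_k|$ increases by at most $\alpha\beta\delta$ in any step. It does not increase when $m_k\ge\mu$ and $|r_k|\ge\sqrt\lambda/8$. Since $r_0=0$,

$$|r_J|\le\sqrt\lambda/8+\alpha\beta\delta(1+n_1+n_2).$$

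Here $n_1$ counts the $k<J$ with $m_k<\mu$ and $R_k\ge2\Gamma\mu$, and $n_2$ counts the $k<J$ with $R_k<2\Gamma\mu$.

The sequence $R_k$ is nonincreasing up to $J$, and $R_0\lesssim1$. Apply (6.10) separately in the ranges $R_k\ge\beta$ and $\lambda<R_k<\beta$ to bound $n_1$, and apply (6.9) to bound $n_2$. This gives

$$\alpha n_1\lesssim1/\beta+\log(1/\lambda),\qquad\alpha n_2\lesssim\mu/\lambda+\mu/\beta.$$

By (6.4),

$$\alpha\beta\delta(1+n_1+n_2)\lesssim\delta+\lambda\log(1/\lambda)+\eta^2\sqrt\lambda,$$

with a constant independent of $\eta$. The first two terms are $o(\sqrt\lambda)$ because $\sqrt\lambda=\delta^{3/5}$. Choosing $\eta$ small, and then $\delta$ small, gives $|r_J|\le\sqrt\lambda/4$.

By induction this bound holds up to and including the first index with $R_k\le\lambda$. Such an index exists, since otherwise (6.9) would decrease $R_k$ by a fixed positive amount forever. □

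**Lemma 7.** *If $\beta\ge\delta^{2/5}$, then $\tau\gtrsim\beta/\lambda$.*

*Proof.* We have $R_k\ge E\xi^k$ and $\beta/4>\lambda$. It therefore suffices to show $E\xi^k\ge\beta/4$ for $k\le c\beta/\lambda$.

Define $g_0=0$ and $g_{k+1}=g_k+\alpha([g_k+\beta]_1-g_k)$. Since $v^{k+1}=(1-\alpha/2)v^k+(\alpha/2)Tv^k$, Proposition 1 and (6.2) give

$$\|v^k-v(g_k)\|\lesssim\alpha k\delta.$$

The sequence $g_k$ increases by $\alpha\beta$ per step until it enters $[1-\beta,1+\beta]$. From then on $g_k-1$ is multiplied by $1-\alpha$ at each step, and $|1-\alpha|\le1-c_0\alpha$. Hence there is $k_0$ with $\alpha k_0\lesssim1/\beta$ and $|g_{k_0}-1|\le\beta/10$. For $k\le k_0$,

$$\|v^k-v(g_k)\|\lesssim\delta/\beta\le\delta^{1/5}\beta,$$

so $E\xi^k=\beta(1+o(1))$ in this range.

Now let $u'$ have $x'=a_5$ and $z'=(e,e,-w_3e,-w_4e,-w_5e)$. A step changes $z'$ by $O(\beta\delta)$, and $Ez'=2\lambda e/5$. Thus $\|Tv'-v'\|\lesssim\lambda$, and

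$$\|v^{k+1}-v'\|\le\|v^k-v'\|+O(\lambda).$$

Moreover $\|v^{k_0}-v'\|\le\beta/4+\beta/10+o(\beta)\le2\beta/5$. Therefore $\|v^k-v'\|\le\beta/2$ for $k_0\le k\le k_0+c\beta/\lambda$. The first coordinate of $Ev'$ is at least $3\beta/4$, so $E\xi^k\ge\beta/4$ for these $k$ too. □

**Theorem 3.** *Let $p=2$ and $0<\alpha_0<2$. There is $c>0$ such that the following holds for all small $\varepsilon$. For every $\beta>0$ and every $\alpha\in(0,\alpha_0]$, the method (2.1)–(2.2), applied to $W(\delta,\delta^{6/5})$ from $x^0=e$, $z^0=0$, has an iterate $\tilde x^k$ with $k\ge c\varepsilon^{-4/5}$ that is not an $\varepsilon$-solution.*

*Proof.* Fix $\eta$ as in Lemma 6. If (6.4) fails, then $\delta/\beta+\delta\lesssim\delta^{4/5}$. The claim then follows from (6.3) and Lemma 3(a).

Assume (6.4), and put $D=\lfloor\sqrt\lambda/(4\alpha\beta\delta)\rfloor$. By (6.4), $D\gtrsim\lambda^{-1/2}$, so $D$ is large. By Lemma 6 and (6.5), the indices $\tau,\dots,\tau+D$ are regular. Hence (6.7) gives

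$$R_k\le\lambda\quad(\tau\le k\le\tau+D+1),\qquad\alpha\sum_{k=\tau}^{\tau+D}m_k\lesssim\lambda.$$

By (6.6),

$$\alpha\beta t_k=\xi_2^{k+1}-\xi_2^k+\alpha m_k\zeta_2^k.$$

Sum this over $\tau+D/2\le k\le\tau+D$. The right side sums to $O(\lambda)$, so some $k$ in this range has

$$t_k\lesssim\frac{\lambda}{\alpha\beta D}\lesssim\delta\sqrt\lambda.$$

For small $\delta$ we get $t_k\le\delta$. By Lemma 3(c), $\tilde x^k$ is not an $\varepsilon$-solution.

If $\beta\le\delta^{2/5}$, then $k\ge D/2\gtrsim\delta^{-2/5}/\beta\ge\delta^{-4/5}$. If $\beta\ge\delta^{2/5}$, then Lemma 7 gives $k\ge\tau\gtrsim\beta/\lambda\ge\delta^{-4/5}$. □

**Remark 3.** Theorem 3 does not exclude an accurate iterate at an earlier time. It excludes any guarantee that all iterates from $o(\varepsilon^{-4/5})$ steps onward are accurate, even when $\beta$ and $\alpha\le\alpha_0$ are fitted to both the problem and the initial point. By contrast, Theorem 1 holds with one $\beta$ for every $N\ge M\varepsilon^{-3/4}$.

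## 7. Conclusions

For bounded weight ratio and admissible initial points, the best constant step parameter combined with the best generalized slack scheme needs $\Theta(\varepsilon^{-\theta})$ steps in the worst case, with $\theta$ given by (1.2). The order is $\varepsilon^{-3/4}$ under $l_2$ and $1/\varepsilon$ under $l_1$ and $l_\infty$. Slack factor $1$ with five restarts attains it, so other slack factors in $[0,2]$ can improve only the constant in this bound. Under $l_2$, the original method with a constant slack factor bounded away from $2$ has no rate guarantee better than order $\varepsilon^{-4/5}$.

We have not proved an upper bound matching this last exponent. Methods that change $\beta$ during a run, or extrapolate beyond the hull in (2.3), lie outside our lower bounds.

## References

[1] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.*, **201** (2023), 133–184.

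[2] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, **40** (2011), 120–145.

[3] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

[4] J.A. Clarkson, Uniformly convex spaces, *Trans. Amer. Math. Soc.*, **40** (1936), 396–414.

[5] M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki, A. Sidford, Geometric median in nearly linear time, *Proc. 48th ACM Symposium on Theory of Computing*, 2016, 9–21.

[6] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115–163.

[7] J. Eckstein, D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.*, **55** (1992), 293–318.

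[8] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Trans. Automat. Control*, **62** (2017), 532–544.

[9] O. Hanner, On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.*, **3** (1956), 239–244.

[10] B.S. He, X.M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.*, **50** (2012), 700–709.

[11] H. Idrissi, O. Lefebvre, C. Michelot, A primal-dual algorithm for a constrained Fermat–Weber problem involving mixed norms, *RAIRO Oper. Res.*, **22** (1988), 313–330.

[12] J.L. Jiang, B. Chen, A projection-type method for solving various Weber problems, *J. Comput. Math.*, **24** (2006), 527–538.

[13] S. Kang, H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449, 2026.

[14] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.

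[15] W.R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506–510.

[16] X. Wei, H. Yu, Q. Ling, M.J. Neely, Solving non-smooth constrained programs with lower complexity than $O(1/\varepsilon)$: a primal-dual homotopy smoothing approach, arXiv:1809.01275, 2018.

[17] Z. Xiong, R.M. Freund, Level-set geometry and the theoretical performance of PDHG for conic linear optimization, arXiv:2609.19097, 2026.

[18] Y. Xu, M. Liu, Q. Lin, T. Yang, ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization, *Advances in Neural Information Processing Systems*, **30**, 2017.
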